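# The Complexity of Heat Kernels on Symmetric Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising score matching on a Riemannian manifold regresses on the gradient of the logarithm of the heat kernel. On symmetric manifolds this quantity is often assumed to cost time exponential in the dimension $d$, and several diffusion models are designed to avoid it. We determine when it can be computed to accuracy $\delta$ in time $\mathrm{poly}(d,\log\frac1\delta)$, for all ten families of classical compact symmetric spaces of growing rank and for their noncompact duals. The answer depends only on the Dyson index $\beta$. For $\beta=2$, which includes $\mathrm{SO}(N)$ and $\mathrm U(n)$, classical determinant formulas give a polynomial-time algorithm. For $\beta=1$ and $\beta=4$, which include real positive definite matrices and real Grassmannians, we prove that both the heat kernel and its score are #P-hard. The reduction recovers Harish-Chandra's series from the small-time expansion of the kernel, and counts perfect matchings with the residues of that series.

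## 1 Introduction

A diffusion model is trained by adding noise to a data point and regressing on the score of the noise, that is, the gradient of the logarithm of its transition density. In $\mathbb R^d$ this costs $O(d)$ operations. On a manifold the natural noise is Brownian motion, whose transition density is the heat kernel [11]. Many of the manifolds in applications are symmetric spaces, such as rotations, unitaries, subspaces and covariance matrices. On these spaces the heat kernel also serves as a standard covariance function for Gaussian processes [2].

On a symmetric space of rank $n$, the kernel is an $n$-fold series or integral of spherical functions, and direct truncation leaves exponentially many terms. Lou, Xu, Farris and Ermon [18] combine such series with small-time approximations, which works well in low rank. Mangoubi, He and Vishnoi [19] take the exponential cost as a reason to give up Brownian motion. They project a Euclidean diffusion onto the manifold instead, and obtain a training step whose cost is polynomial in $d$ and logarithmic in $1/\delta$. Later work approximates the kernel by a neural network [15], or uses Malliavin weights along a random walk [20].

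These works leave open whether the obstacle is real. A sum with exponentially many terms can be easy, like the determinant, or hard, like the permanent.

**Our contributions.** We show that both cases occur, and identify which one occurs on every classical family (Table 1).

The main result is a lower bound (Theorem 2.1). If the Dyson index is $1$ or $4$, then computing the heat kernel or its score to a given number of digits is #P-hard. This holds even for points within distance $1$ of each other and times in $[1,2]$. In particular, unless $\mathrm{FP}=\#\mathrm P$, the heat kernel on real positive definite matrices has no formula, Pfaffian or otherwise, that can be evaluated in polynomial time. The coefficients of its small-time expansion are hard as well.

If the Dyson index is $2$, both problems can be solved in polynomial time (Proposition 2.2). This half follows from classical formulas. It shows that the exponential cost attributed in [19] to heat kernels on $\mathrm{SO}(N)$ and $\mathrm U(n)$ can be avoided.

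The lower bound concerns high accuracy, which is the regime in which [19] compares training costs. It does not exclude algorithms that run in time $\mathrm{poly}(d,1/\delta)$.

## 2 Results

### 2.1 Problem setup

Let $\mathcal M$ be a space in Table 1, with rank $n$, dimension $d$ and base point $o$. Grassmannians consist of the $n$-planes in dimension $N\ge 2n$. The first space in each cell is said to be of *type A*.

| $\beta$ | Compact spaces | Noncompact duals | Kernel and score |
|---|---|---|---|
| 1 | $\mathrm U(n)/\mathrm O(n)$; real Grassmannians; $\mathrm{Sp}(n)/\mathrm U(n)$ | real positive definite matrices; dual real Grassmannians; Siegel half-spaces | #P-hard |
| 2 | $\mathrm U(n)$; $\mathrm{SO}(N)$; $\mathrm{Sp}(n)$; complex Grassmannians | complex positive definite matrices; duals of the other three | polynomial time |
| 4 | $\mathrm U(2n)/\mathrm{Sp}(n)$; quaternionic Grassmannians; $\mathrm{SO}(2N)/\mathrm U(N)$ | quaternionic positive definite matrices; duals of the other two | #P-hard |

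*Table 1: The classical symmetric spaces.*

Any pair of points can be moved by an isometry to $(o,\exp_o x)$, where $x$ lies in a fixed subspace $\mathbb R^n\subseteq \mathcal T_o\mathcal M$. For positive definite matrices, $x$ lists the logarithms of the eigenvalues. For Grassmannians, it lists twice the principal angles.

We scale the metric so that it is Euclidean in $x$ and the radial volume density is proportional to
$$\prod_{\alpha\in\Sigma}|\sinh(\alpha(x)/2)|^{m_\alpha},$$
with $\sin$ in place of $\sinh$ in the compact case. Here $\alpha(x)=\langle\alpha,x\rangle$, and $\Sigma$ is the set of positive roots. In type A these are the vectors $e_i-e_j$ with $i<j$. Otherwise $\Sigma$ also contains the $e_i+e_j$, and possibly the $e_i$ and the $2e_i$. The *Dyson index* $\beta$ is the common multiplicity $m_\alpha$ of the roots $e_i\pm e_j$.

Let $p_t(x)$ be the kernel of $e^{t\Delta_{\mathcal M}}$ between $o$ and $\exp_o x$. Given $\mathcal M$, rational $t$ and $x$, and $b$ in unary, we consider two problems with accuracy $\delta=2^{-b}$:

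- **Kernel:** compute $k_t(x):=p_t(x)/p_t(0)$ within $\delta$.
- **Score:** compute $\nabla_x\log p_t(x)$ within $\delta$.

### 2.2 Hardness and algorithms

**Theorem 2.1 (Hardness of the heat kernel and its score).** *Let $\mathcal M_1,\mathcal M_2,\dots$ belong to one family in Table 1, compact or noncompact, with $\beta\in\{1,4\}$. Suppose that $\mathcal M_n$ has rank $n$, and that the parameter $N$, if there is one, is at most $\mathrm{poly}(n)$ and computable in time $\mathrm{poly}(n)$. Then Kernel and Score on this sequence are #P-hard under polynomial-time Turing reductions.*

*This remains true when the inputs are restricted to $|x|\le1$ and $t\in[t_0,2t_0]$, for any efficiently computable rational $t_0=t_0(n)>0$ with $t_0+1/t_0\le\mathrm{poly}(n)$.*

The theorem also applies to $p_t(x)$ itself, because $p_t(0)\ge2^{-\mathrm{poly}(n)}$ at these times (Lemma 5.3).

**Proposition 2.2 (Algorithm for Dyson index two).** *On the spaces with $\beta=2$, Kernel and Score can be solved in time polynomial in $d$, $t$, $1/t$, $|x|$, $\log\frac1\delta$ and the input length.*

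**Corollary 2.3 (Dichotomy).** *Assume $\mathrm{FP}\neq\#\mathrm P$. A family in Table 1 has an algorithm for Kernel, or for Score, with the running time of Proposition 2.2 if and only if $\beta=2$.*

The proof passes through the coefficients $u_r(x)$ of the small-time expansion, defined in (2) below. It therefore also gives the following.

**Corollary 2.4 (Hardness of the small-time expansion).** *On the spaces of Theorem 2.1, computing $u_r(x)$ within $2^{-b}$ is #P-hard, for $r$ and $b$ in unary and $|x|\le\frac18$.*

**Comparison with prior work.** We know of no earlier complexity lower bound for the heat kernel on any family in Table 1. The special role of $\beta=2$ has long been recognized [7]. For example, the radial heat equation for disordered wires was solved by a determinant when $\beta=2$ [3], while $\beta=1,4$ were treated by asymptotic expansions [8]. Convergence guarantees for Riemannian diffusion models [11, 24] assume that an accurate score has already been learned. The closest hardness results concern algebraic objects, namely immanants [5, 9] and monomial symmetric polynomials [10].

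The proof uses classical harmonic analysis, stated in Appendix A, in particular the work of Heckman and Opdam on the poles of Harish-Chandra's series. The contour shift in Lemma 5.6 is standard in heat kernel asymptotics [1]. Interpolation and Chinese remaindering are standard in counting reductions [23].

## 3 Derivation of the algorithm for $\beta=2$

In type A, put
$$\hat\lambda=\lambda,\qquad f_\lambda(s)=e^{i\lambda s},\qquad \mathcal D(x)=\prod_{i<j}\sinh\tfrac{x_i-x_j}2 .$$
Otherwise put $\hat\lambda=\lambda^2$ and $\mathcal D(x)=\prod_{i<j}(\cosh x_i-\cosh x_j)$, and let $f_\lambda$ be the one-variable Jacobi function with multiplicities $m_{e_1},m_{2e_1}$ and $f_\lambda(0)=1$. In the compact case, use $\sin$, $\cos$ and Jacobi polynomials.

Let $\nu_1$ be the Plancherel measure of the functions $f_\lambda$. For $\mathrm U(n)$ it is counting measure on $\mathbb Z+\frac{n-1}2$. Write $\mathcal V(\lambda)=\prod_{i<j}(\hat\lambda_i-\hat\lambda_j)$.

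When $\beta=2$, the spherical functions are a constant times $\det[f_{\lambda_i}(x_j)]/(\mathcal V(\lambda)\mathcal D(x))$, and the spectral measure is a constant times $\mathcal V(\lambda)^2\prod_i\nu_1(d\lambda_i)$. These are the formulas of Weyl, Harish-Chandra and Berezin–Karpelevich [13, 14, 21]. The Cauchy–Binet formula then gives
$$k_t(x)=\frac{g_t(x)}{g_t(0)},\qquad g_t(x):=\frac1{\mathcal D(x)}\det\Big[\int\hat\lambda^{\,n-i}e^{-t\lambda^2}f_\lambda(x_j)\,\nu_1(d\lambda)\Big]_{i,j=1}^n. \tag{1}$$

*Proof of Proposition 2.2.* We check that polynomially many bits of working precision suffice in (1).

In the compact case, each matrix entry is a series with Gaussian decay, which we truncate. In the noncompact case, the integrand has Gaussian decay and is holomorphic for $|\mathrm{Im}\,\lambda|<\frac14$, so the trapezoidal rule needs polynomially many nodes. The functions $f_\lambda$ are evaluated by Taylor steps for their hypergeometric equation.

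The number $|g_t(0)|$ equals $\int\mathcal V^2e^{-t|\lambda|^2}\prod_i\nu_1(d\lambda_i)$ times a product of factorial-type factors of size $2^{\pm\mathrm{poly}}$. The integrand is nonnegative. Restricting it to $n$ separated values of $\lambda_i$ shows that $|g_t(0)|\ge2^{-\mathrm{poly}}$.

The function $k_t$ is positive definite on $\mathbb R^n$. Its second derivatives are therefore bounded by $-\partial_t\log p_t(0)$, which is at most $2^{\mathrm{poly}}$ by Lemma 5.3 and log-convexity in $t$. So we may perturb both $x$ and $0$ by $2^{-\mathrm{poly}}$ to make $|\mathcal D|\ge2^{-\mathrm{poly}}$, and then evaluate (1).

Finally, $\mathrm{Ric}\ge-d$, so the Li–Yau Harnack inequality [17] gives $k_t(x)\ge2^{-\mathrm{poly}}$. Finite differences now give the score. ∎

## 4 Overview of the proof of hardness (Theorem 2.1)

There is only one manifold of each size, and a point on it carries only $n$ parameters, so there is no evident place to write down a graph. The kernel also averages over all spherical functions, and averaging can destroy hardness. On the flat space of symmetric matrices, for instance, the corresponding average is just a Gaussian. We undo the averaging in two steps and encode the graph in a third.

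**Step 1: From the kernel to its small-time expansion.** The kernel is holomorphic in $t$, so accurate values near $t_0$ determine accurate values at $t=1/\mathrm{poly}(d)$. We bound the remainder of the small-time expansion with explicit dependence on $d$ and on the order. Extrapolation then gives each coefficient $u_r$, first near the base point and then at complex points. Up to signs, a compact space and its dual have the same Taylor coefficients here, so the rest of the proof treats both at once.

**Step 2: From the expansion to Harish-Chandra's series.** Each $u_r(x)$ depends on $x$ in two ways: rationally, and through the exponentials $e^{-\alpha(x)}$. Adding $2\pi i$ times an integer vector to $x$ changes only the first dependence. This lets us control a spectral parameter $\mu$ separately from the position, and recover the homogeneous parts of Harish-Chandra's series.

**Step 3: From the series to perfect matchings.** For $\beta\ne2$, the series has a pole wherever $\mu_i-\mu_j=1$ with $i<j$. We pair the indices $1,\dots,n$ by chords and put every pair on its pole. The residues form a sum over subsets of chords, with free weights, in which two chords interact exactly when they cross. One chord for each vertex and each edge of a bipartite graph makes this sum count perfect matchings. The strength of the poles is $\kappa=\frac\beta2(1-\frac\beta2)$, which vanishes at $\beta=2$.

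## 5 Full proof of Theorem 2.1

Fix an oracle for Kernel or Score on $t\in[t_0,2t_0]$ and $|x|\le1$. The letter $C$ denotes absolute constants that may change from line to line.

We call a quantity *computable* if, using the oracle, it can be approximated within $2^{-b}$ in time polynomial in $b$, $d$, the input length and any other named parameters. Computability is preserved by polynomially long sums and products, division by numbers of modulus at least $2^{-\mathrm{poly}}$, polynomial interpolation, and arithmetic with truncated power series. We nest these operations a bounded number of times.

By Cauchy's estimate, the holomorphic functions that we evaluate have derivatives at most $2^{\mathrm{poly}}$. Their arguments may therefore be replaced by rational approximations.

### 5.1 Extrapolation

**Lemma 5.1 (Numerical analytic continuation).** *Let $F$ be holomorphic with $|F|\le2^B$ on a disc of radius $\varrho$. Let $c,c'$ be points of the disc at distance at least $\eta\varrho$ from its boundary. Each of the following can be done within $2^{-b}$ in time $\mathrm{poly}(B,b,m,1/\eta,|\log\varrho|)$.*

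*(a) Compute $F^{(m)}(c)$ from approximations of $F(c+j\tau)$ for $0\le j\le m$, where $\tau=2^{-P}$ and $P$ is any sufficiently large polynomial.*

*(b) Compute $F(c')$ from approximations of the Taylor coefficients of $F$ at $c$.*

*Proof.* (a) The $m$-th forward difference quotient differs from $F^{(m)}(c)$ by at most $m\tau\sup|F^{(m+1)}|\le\tau2^{\mathrm{poly}}$, where the supremum is over $[c,c+m\tau]$.

(b) Rescale to the unit disc, and compose $F$ with a Möbius automorphism that takes $0$ to $c$. The Taylor coefficients of the composition are at most $2^B$, and are computed from those of $F$. The preimage $w$ of $c'$ satisfies $1-|w|^2\ge\eta^2/4$, so polynomially many terms suffice. ∎

### 5.2 A quantitative small-time expansion

We define the coefficients on the noncompact member of the dual pair. For $X\in\mathcal T_o\mathcal M=\mathbb R^d$, let $\mathcal R_X=(\mathrm{ad}\,X)^2$ be the Jacobi operator. It is a symmetric matrix, quadratic in $X$, with $\|\mathcal R_X\|\le C|X|^2$ for all complex $X$. For $x\in\mathbb C^n$ it is diagonal in a fixed orthonormal basis, with entries $0$ and $\alpha(x)^2/4$, the latter repeated $m_\alpha$ times.

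The Jacobian of the exponential map is $J(X)=\det(\sinh\sqrt{\mathcal R_X}/\sqrt{\mathcal R_X})$. With $\Delta$ the Laplacian of $\mathbb R^d$, put $V=J^{-1/2}\Delta J^{1/2}$ and
$$u_0=1,\qquad u_r(X)=\int_0^1s^{r-1}\big[(\Delta-V)u_{r-1}\big](sX)\,ds. \tag{2}$$
These functions are radial, meaning invariant under the isotropy group. They are holomorphic on the star-shaped set $\mathcal U$ of those $X\in\mathbb C^d$ for which $\mathcal R_X$ has no eigenvalue in $(-\infty,-\pi^2]$. On the compact dual, the corresponding functions are $J(iX)$, $-V(iX)$ and $(-1)^ru_r(iX)$.

**Lemma 5.2 (Size of the coefficients).** *Let $r\ge1$.*

*(a) If $X\in\mathbb C^d$ and $|X|\le\frac14$, then $|u_r(X)|\le(dr)^{Cr}$.*

*(b) Let $B\ge2$. If $x\in\mathbb C^n$, $|x|\le B$ and $\mathrm{Re}\,\alpha(x)\ge|\alpha(x)|/B$ for all $\alpha\in\Sigma$, then $x\in\mathcal U$ and $|u_r(x)|\le(drB)^{Cr}$.*

*Proof.* Suppose that $|V|\le A$ on the $\eta$-neighborhood of a set that is star-shaped about $0$. All its neighborhoods are star-shaped too. Shrink the radius by $\eta/(2r)$ at each application of (2), and use Cauchy's estimate for $\Delta$. This gives $|u_r|\le(A+Cdr^2/\eta^2)^r$ on the $\eta/2$-neighborhood.

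For (a), we have $|\log J|\le Cd$ on the complex unit ball, because polarization gives $\|\mathcal R_X\|\le2|X|^2$. Hence $|V|\le Cd^3$ on the ball of radius $\frac12$.

For (b), take the segment from $0$ to $x$. On it, $\mathcal R_X$ is normal, and its eigenvalues are at distance at least $1/B$ from $(-\infty,-\pi^2]$. By the Bauer–Fike theorem, they stay at distance $1/(2B)$ on a neighborhood of radius $1/(CB^2)$. The formula
$$\log\frac{\sinh\sqrt w}{\sqrt w}=\sum_{j\ge1}\log\Big(1+\frac{w}{\pi^2j^2}\Big)$$
bounds $|\log J|$ by $\mathrm{poly}(d,B)$ there. Cauchy's estimate then bounds $V$ by $\mathrm{poly}(d,B)$ on the neighborhood of half that radius. ∎

**Lemma 5.3 (Remainder).** *Let $\mathcal M$ be any space in Table 1, with its own $J$ and $u_r$. For $R\ge d$ and real $x$ with $|x|^2\le t\le\frac1{256}$,*
$$\Big|(4\pi t)^{d/2}e^{|x|^2/4t}J(x)^{1/2}p_t(x)-\sum_{r\le R}u_r(x)t^r\Big|\le(dR)^{CR}t^{R+1}. \tag{3}$$
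*Moreover, $|\log p_t(0)|\le\mathrm{poly}(d,t,1/t)$ for all $t>0$.*

*Proof.* On radial functions, $\Delta_{\mathcal M}=\Delta+\nabla\log J\cdot\nabla=J^{-1/2}(\Delta-V)J^{1/2}$. Let $G_t=(4\pi t)^{-d/2}e^{-|X|^2/4t}$. Equation (2) says that $(r+X\cdot\nabla)u_r=(\Delta-V)u_{r-1}$, so
$$(\partial_t-\Delta+V)\Big(G_t\sum_{r\le R}u_rt^r\Big)=-G_t\,t^R(\Delta-V)u_R .$$

Let $\chi$ be a smooth function of $|X|$ that equals $1$ for $|X|\le\frac1{16}$ and vanishes for $|X|\ge\frac18$. The injectivity radius is at least $1$, so $q_t=\chi J^{-1/2}G_t\sum_{r\le R}u_rt^r$ is a function on $\mathcal M$. The terms in which $\chi$ is differentiated contain the factor $e^{-1/(1024t)}\le(R+1)!\,(1024t)^{R+1}$. With Lemma 5.2(a), this gives
$$|(\partial_t-\Delta_{\mathcal M})q_t|\le(dR)^{CR}t^{R-d/2}.$$
As $t\to0$, $q_t$ tends to the point mass at $o$. The heat semigroup contracts the supremum norm, so Duhamel's formula gives $|p_t-q_t|\le(dR)^{CR}t^{R+1-d/2}$. This proves (3).

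Taking $R=d$ shows that $(4\pi t)^{d/2}p_t(0)\in[\frac12,2]$ for $t\le d^{-C}$. The last claim follows because $p_t(0)$ is decreasing and log-convex in $t$, by (A1). ∎

### 5.3 From the oracle to the coefficients

**Lemma 5.4 (Reaching small times).** *For real $|x|\le\frac12$ and $0<t\le1$, the ratio $p_t(x)/p_{t_0}(0)$ is computable, in time polynomial also in $1/t$.*

*Proof.* By (A1) and (A2), $p_t(x)$ is holomorphic for $\mathrm{Re}\,t>0$ and complex $|x|<1$. When $\mathrm{Re}\,t\ge\tau$ and $\tau\le1$,
$$|p_t(x)|\le2^{\mathrm{poly}(d)}\sup_{E\ge0}e^{2\sqrt E-\tau E/2}\cdot p_{\tau/2}(0)\le2^{\mathrm{poly}(d,1/\tau)}. \tag{4}$$

*Score gives Kernel.* Fix $t\in[t_0,2t_0]$ and let $F(s)=k_t(sx)$. Then $F(0)=1$ and $|F|\le2^{\mathrm{poly}}$ for $|s|<2$. Hence $F'/F$ is holomorphic and at most $2^{\mathrm{poly}}$ on a disc of radius $2^{-\mathrm{poly}}$ about $0$. A Score oracle evaluates $F'/F$ at real $s$. Lemma 5.1(a) gives its Taylor coefficients, and hence those of $F$. Lemma 5.1(b) gives $F(1)=k_t(x)$.

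*Kernel gives the normalization.* Let $\theta(t)=p_t(0)$. The heat equation at $o$ reads
$$\frac{\theta'(t)}{\theta(t)}=\sum_{i=1}^n\partial_i^2k_t(0)+\sum_{\alpha\in\Sigma}\frac{m_\alpha}{|\alpha|^2}\,\partial_\alpha^2k_t(0).$$
The right side is computable by Lemma 5.1(a). Applying the previous argument in the variable $t$, we compute $\theta(t)/\theta(t_0)$ for $t\in[t_0,\frac54t_0]$. This gives $p_t(x)/\theta(t_0)$ on the same interval.

*Continuation in time.* Take $\tau\le\min(t_0,t)/2$. Apply both parts of Lemma 5.1 on the disc with center $t_0+1$ and radius $t_0+1-\tau$, using (4). ∎

Put $\alpha_i=e_i-e_{i+1}$ for $i<n$. Outside type A, also put $\alpha_n=e_n$. Let $\mathcal C=\{x\in\mathbb R^n:\alpha_i(x)>0\text{ for all }i\}$. From now on, $u_r$ denotes the coefficient (2) of the noncompact space.

**Lemma 5.5 (Coefficients at complex points).** *Let $\xi\in\mathbb R^n$ satisfy $\alpha_i(\xi)\ge1$ for all $i$. Let $y\in\mathcal C\cap\mathbb Z^n$ and $m\in\mathbb N$. Then $u_r(\xi+2\pi i\,m y)$ is computable, in time polynomial also in $r$, $m$, $|\xi|$ and $|y|$.*

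*Proof.* *Points near $0$.* Take $R\ge\max(d,2r)$, a small $h>0$, and real $x$ with $|x|^2\le h$. Interpolate the first term of (3) by a polynomial in $t$ at the nodes $h,2h,\dots,(R+1)h$. In each Lagrange basis polynomial, the coefficient of $t^r$ is at most $C^Rh^{-r}$. The coefficient of $t^r$ in the interpolant therefore differs from the $r$-th coefficient of $\mathcal M$ by at most $(dR)^{CR}h^{R/2}$. For $h=(dR)^{-C'}$ with $C'$ a large constant, this is at most $2^{-R}$.

Since $1/h$ is polynomial, Lemma 5.4 supplies the data up to the common factor $1/p_{t_0}(0)$. This factor has size $2^{\pm\mathrm{poly}}$, and we recover it from $u_0=1$.

Now take any real $x$ of polynomial norm. Lemma 5.1(a) needs values at points of norm $2^{-P}\mathrm{poly}$, to a precision of $\mathrm{poly}(P)$ bits. For large $P$, these points lie within $\sqrt h$ of $0$. So the Taylor coefficients of $s\mapsto u_r(sx)$ at $0$ are computable. If $\mathcal M$ is compact, we obtain them up to known powers of $i$.

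*Real points.* Let $x\in\mathcal C$ and $s_0=1/(8+8|x|)$. Lemmas 5.2(a) and 5.1 give the values of $u_r(sx)$ near $s_0$, and hence its Taylor coefficients there. Lemma 5.2(b) applies with polynomial $B$ on the disc $|s-1|<1-s_0/2$. Lemma 5.1(b) then gives $u_r(x)$.

*Complex points.* Let $F(s)=u_r(\xi+sy)$ and $\eta=1/(4|y|)$. We can compute $F$ at real $s\ge0$. If $\mathrm{Re}\,s\ge-\eta$, then $\mathrm{Re}\,\alpha(\xi+sy)\ge\frac12$ for all $\alpha\in\Sigma$. So Lemma 5.2(b) applies on the disc with center $S=1+(2\pi m)^2/\eta$ and radius $S+\eta$. Both $0$ and $2\pi im$ lie in this disc, at distance at least $\eta/2$ from its boundary. Lemma 5.1 finishes the proof. ∎

### 5.4 From the coefficients to Harish-Chandra's series

Let $Q_+$ be the set of vectors $\gamma=\sum_in_i\alpha_i$ with $n_i\in\mathbb Z_{\ge0}$. It contains $\Sigma$. Write $\mathrm{ht}\,\gamma=\sum_in_i$, $z^\gamma=\prod_iz_i^{n_i}$ and $z_i(x)=e^{-\alpha_i(x)}$.

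Define rational functions $\Psi_\gamma(\mu)$ by $\Psi_0=1$, by $\Psi_\gamma=0$ for $\gamma\notin Q_+$, and by
$$\Big(\langle\mu,\gamma\rangle-\frac{|\gamma|^2}2\Big)\Psi_\gamma=(K\Psi)_\gamma,\qquad(K\Psi)_\gamma:=\sum_{\alpha\in\Sigma}\kappa_\alpha\sum_{l\ge1}l\,\Psi_{\gamma-l\alpha}. \tag{5}$$
Here $\kappa_\alpha=\frac{|\alpha|^2}8m_\alpha(2-m_\alpha-2m_{2\alpha})$. The $\Psi_\gamma$ are the coefficients of Harish-Chandra's series (A3). For the roots $e_i-e_j$ we have $\kappa_\alpha=\kappa$, which equals $\frac14$ if $\beta=1$ and $-2$ if $\beta=4$.

Expand $\Psi_\gamma(\sigma\mu)=\sum_{j\ge0}\sigma^{-j}W_{j,\gamma}(\mu)$ at $\sigma=\infty$. For $\gamma\ne0$, equation (5) gives $W_{0,\gamma}=0$ and
$$\langle\mu,\gamma\rangle W_{j+1,\gamma}=\tfrac12|\gamma|^2W_{j,\gamma}+(KW_j)_\gamma. \tag{6}$$
So $W_{j,\gamma}$ is homogeneous of degree $-j$, with a pole of order at most $j$ along any hyperplane. By (A4), its poles lie on root hyperplanes. Hence $\Pi^jW_{j,\gamma}$ is a polynomial, where $\Pi(\mu):=\prod_{\alpha\in\Sigma}\alpha(\mu)$.

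Equation (6) also gives
$$|W_{j,\gamma}(\mu)|\le(d+\mathrm{ht}\,\gamma)^{Cj}\quad\text{whenever }\mathrm{Re}\,\alpha_i(\mu)\ge1\text{ for all }i. \tag{7}$$
Thus $W_j(\mu;z):=\sum_\gamma W_{j,\gamma}(\mu)z^\gamma$ converges when all $|z_i|<1$. The product $\Pi(\mu)^jW_j(\mu;z)$ is a homogeneous polynomial in $\mu$, with coefficients holomorphic in $z$.

Let $\varpi(v)=\prod_\alpha\alpha(v)^{m_\alpha/2}$, which is homogeneous of degree $(d-n)/2$. Let $\rho$ and $\mathbf c$ be as in Appendix A. Stirling's series gives
$$\mathbf c(v)^{-1}\sim\mathrm{const}\cdot\varpi(v)\sum_{j\ge0}C_j(v),\qquad C_0=1.$$
Each $C_j$ is a homogeneous polynomial of degree $j$ in the $1/\alpha(v)$. It can be evaluated in polynomial time from Bernoulli polynomials. Define
$$\Xi_j(v;z)=\sum_{l\le j}C_{j-l}(v)\,W_l(-v;z),\qquad\sum_r\tilde u_rt^r=e^{t|\rho|^2}\sum_ru_rt^r .$$

**Lemma 5.6 (Structure of the coefficients).** *If $\mathrm{Re}\,x\in\mathcal C$, then*
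$$\tilde u_r(x)=\sum_{l=0}^r\frac{(-1)^l2^{r-l}}{l!}\,\frac{\Delta_v^l\big[\varpi(v)\,\Xi_{r-l}(v;z)\big]}{\varpi(v)}\bigg|_{v=x,\ z=z(x)}, \tag{8}$$
*where $\Delta_v$ is the Laplacian of $\mathbb R^n$. For fixed $z$, the $l$-th term is homogeneous of degree $-(r+l)$ in $v$, and becomes a polynomial in $v$ when multiplied by $\Pi(v)^{2r}$.*

*Proof.* The last statement holds because each derivative lowers the degree by one and raises each pole order by at most one.

Both sides of (8) are holomorphic, so we may take $x\in\mathcal C$ real. Since (8) is an identity, the constants in this proof may depend on $\mathcal M$, $x$ and the order of expansion. Put $z=z(x)$ and
$$\Xi(v)=\mathbf c(v)^{-1}\sum_\gamma\Psi_\gamma(-v)z^\gamma .$$
Insert (A3) into (A1) and use Weyl invariance. For the noncompact heat kernel, this gives
$$e^{t|\rho|^2}\varpi(x)J(x)^{1/2}p_t(x)=\mathrm{const}\int_{i\mathbb R^n}e^{t\langle v,v\rangle-\langle v,x\rangle}\,\Xi(v)\,|dv| .$$
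By (A3), $\Xi$ is holomorphic and of polynomial growth when $\mathrm{Re}\,v\in\overline{\mathcal C}$. We may therefore shift the contour to $\mathrm{Re}\,v=x/2t$. With $G$ a standard Gaussian vector in $\mathbb R^n$, the right side becomes
$$\mathrm{const}\cdot t^{-n/2}e^{-|x|^2/4t}\ \mathbb E\,\Xi\Big(\frac{x+i\sqrt{2t}\,G}{2t}\Big). \tag{9}$$

The event $|G|>t^{-1/4}$ contributes less than any power of $t$ to the expectation. On its complement, let $v$ be the argument of $\Xi$, and put $\mu=-v$ and $\mathcal E_\gamma=\Psi_\gamma(\mu)-\sum_{j\le R}W_{j,\gamma}(\mu)$. By (5) and (6),
$$\big(\langle\mu,\gamma\rangle-\tfrac12|\gamma|^2\big)\mathcal E_\gamma=(K\mathcal E)_\gamma+\langle\mu,\gamma\rangle W_{R+1,\gamma}(\mu).$$
For $\gamma\neq0$, the factor on the left has modulus at least $\mathrm{const}/t$. In the norm $\sum_\gamma|\mathcal E_\gamma|z^\gamma$, the operator $K$ is bounded, and the last term is $O(t^R)$ by (7) and homogeneity. So $\mathcal E$ has norm $O(t^{R+1})$.

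We may thus replace $\Xi$ in (9) by its expansion $\mathrm{const}\cdot\varpi\sum_j\Xi_j$. Using homogeneity and $\mathbb Ef(x+i\sqrt{2t}\,G)\sim\sum_l(-t)^l\Delta^lf(x)/l!$, we obtain an expansion of (9) in powers of $t$. Comparing it with (A5) gives (8). The constant is fixed by $\tilde u_0=1$. ∎

From now on we keep only the $\gamma$ in the span of $\alpha_1,\dots,\alpha_{n-1}$. For these, (5) involves only the roots $e_i-e_j$, so $\Psi_\gamma$ depends on the family only through $\kappa$. For $h\ge1$, sum over such $\gamma$ to define
$$S_h(\mu;z)=\sum_{\mathrm{ht}\,\gamma=h}\Psi_\gamma(\mu)z^\gamma,\qquad D_h(\mu)=(4\,h!)^h\prod_{i<j}\prod_{m=1}^h(\mu_i-\mu_j-m),$$
and put $P_h=D_hS_h$. We also set $S_0=1$.

**Lemma 5.7 (Exact evaluation).** *$P_h$ is a polynomial with integer coefficients. With the oracle, it can be evaluated exactly at any rational point $(\mu,z)$, in time polynomial in $d$, $h$ and the length of the point.*

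*Proof.* *Integrality and size.* By (A4), $P_h$ is a polynomial. Its degree in $\mu$ is at most $D:=h\binom n2$.

Unfolding (5) writes $\Psi_\gamma$ as a sum of integer multiples of $\kappa^l$, each divided by a product of $l\le h$ forms $\langle\mu,\gamma'\rangle-|\gamma'|^2/2$. Each form has integer coefficients whose greatest common divisor is at most $h$. Thus $P_h$ is an integer polynomial divided by a product of primitive polynomials. By Gauss's lemma, it has integer coefficients.

On the polydisc $|\mu_i-(n-i)(h+3)|\le1$, all these forms have modulus at least $1$. Hence $|P_h|\le2^{\mathrm{poly}}$ there when all $|z_i|\le1$. By Cauchy's estimate, the coefficients of $P_h$ are at most $2^{\mathrm{poly}}$.

*Computing $W_r$.* Let $y\in\mathcal C\cap\mathbb Z^n$ have polynomial norm, and let $z$ be a real vector with $2^{-\mathrm{poly}}\le z_i\le\frac14$. Choose $\xi$ with $z(\xi)=z$, and put $x_m=\xi+2\pi i\,my$. Then $z(x_m)=z$ for every integer $m$.

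By Lemma 5.6, $\Pi(x_m)^{2r}\tilde u_r(x_m)$ is a polynomial in $m$ of degree at most $a=2r|\Sigma|-r$. Its coefficient of $m^a$ is
$$(2\pi i)^a\,2^r\,\Pi(y)^{2r}\,\Xi_r(y;z).$$
So Lemma 5.5 and interpolation give $\Xi_r(y;z)$. Dividing by Stirling's series gives $W_r(y;z)$.

*Small integer points.* Let $z_1,\dots,z_{n-1}$ be positive integers of polynomial size. Consider
$$F(\omega)=W_r\big(y;\ \omega z_1,\dots,\omega z_{n-1},\ \omega^{h+1}\big),$$
where the last argument is omitted in type A. By (7), $|F|\le2^{\mathrm{poly}}$ for $|\omega|\le1/(4\max_iz_i)$. We can compute $F$ at real points near half this radius. Lemma 5.1 then gives its values near $0$, and hence its coefficient of $\omega^h$. Call this coefficient $s_r$.

The number $s_r$ is the coefficient of $\sigma^{-r}$ in $S_h(\sigma y;z)$. Therefore $P_h(\sigma y;z)$ is the polynomial part of $D_h(\sigma y)\sum_{r\le D}s_r\sigma^{-r}$. Setting $\sigma=1$ and rounding gives the integer $P_h(y;z)$.

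*Rational points.* Let $q$ be a common denominator of $(\mu,z)$. Then $q^{D+h}P_h(\mu;z)$ is an integer with polynomially many bits. Let $p$ be a prime of polynomial size that does not divide $q$. Modulo $p$, the point $(\mu,z)$ is congruent to an integer point $(y,z')$ with $np\ge y_1>\dots>y_n>0$ and $1\le z_i'\le p$. So we can compute this integer modulo $p$. Polynomially many such primes and the Chinese remainder theorem determine it. ∎

### 5.5 Residues of the series

Define
$$\zeta(u)=1+\frac{\kappa}{u(u-1)}.$$
It is known that a residue of Harish-Chandra's series is a multiple of a reflected series [12]. We need the multiple explicitly, and give a direct derivation.

**Lemma 5.8 (One residue).** *Let $\alpha=e_i-e_j$ with $i<j$, and let $\varepsilon=\mu_i-\mu_j-1$. As rational functions on the hyperplane $\varepsilon=0$,*
$$\varepsilon\,\Psi_\gamma(\mu)\big|_{\varepsilon=0}=\kappa\prod_{i<l<j}\zeta(\mu_i-\mu_l)\cdot\Psi_{\gamma-\alpha}(\mu-\alpha).$$

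On this hyperplane, $\mu-\alpha$ is $\mu$ with its $i$-th and $j$-th coordinates swapped.

*Proof.* Work near a generic point of the hyperplane. There, the left factor in (5) vanishes for exactly one nonzero $\gamma$, namely $\gamma=\alpha$. The residues therefore vanish unless $\gamma-\alpha\in Q_+$. They satisfy (5), and on the hyperplane
$$\langle\mu,\gamma+\alpha\rangle-\tfrac12|\gamma+\alpha|^2=\langle\mu-\alpha,\gamma\rangle-\tfrac12|\gamma|^2 .$$
So the residue of $\Psi_\gamma$ equals the residue of $\Psi_\alpha$ times $\Psi_{\gamma-\alpha}(\mu-\alpha)$. It remains to find the residue of $\Psi_\alpha$.

Let $\psi$ be the upper unitriangular matrix with entries $\psi_{ab}=\Psi_{e_a-e_b}$. If $\gamma'$ and $\gamma''$ are supported on disjoint intervals of indices, then $\Psi_{\gamma'+\gamma''}=\Psi_{\gamma'}\Psi_{\gamma''}$, because the product satisfies (5). Hence, for every $a<b$,
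$$(\mu_a-\mu_b-1)\,\psi_{ab}=\kappa\sum_{a\le a'<b'\le b}\psi_{aa'}\psi_{b'b}.$$
Let $\Lambda=\mathrm{diag}(\mu)$, and let $U$ be the strictly upper triangular matrix of ones. The equations above say that $\Lambda\psi-\psi\Lambda-\psi+I=\kappa\,\psi U\psi$. Multiply on both sides by $\psi^{-1}$ and put $A=\Lambda+\psi^{-1}$. This gives
$$A^2-(2\Lambda+I)A+\Lambda(\Lambda+I)=\kappa U. \tag{10}$$

The matrix $A$ is upper triangular. It has an eigenvector $v$ with eigenvalue $\lambda=\mu_j+1$, with $v_j=1$ and $v_l=0$ for $l>j$. Applying (10) to $v$ gives
$$(\lambda-\mu_l)(\lambda-\mu_l-1)\,v_l=\kappa\sum_{b>l}v_b.$$
By downward induction on $l$, we get $\sum_{b\ge l}v_b=\prod_{l\le b<j}\zeta(\lambda-\mu_b)$. Since $\mu_i-\lambda=\varepsilon$,
$$v_i=\frac{\kappa}{\varepsilon(1+\varepsilon)}\prod_{i<l<j}\zeta(\lambda-\mu_l).$$

The numbers $v_l$ with $l>i$ are regular at our point, because they do not depend on $\mu_i$. Within the block of indices $[i,j]$, every entry of $\psi$ and $\psi^{-1}$ other than the $(i,j)$ entry is also regular, because it depends on at most one of $\mu_i,\mu_j$. Row $i$ of $Av=\lambda v$ therefore gives $(\psi^{-1})_{ij}=-(1+\varepsilon)v_i+O(1)$. Also $\psi_{ij}=-(\psi^{-1})_{ij}+O(1)$. Multiply by $\varepsilon$ and let $\varepsilon\to0$, so that $\lambda\to\mu_i$. ∎

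Now let $n$ be even, and partition $\{1,\dots,n\}$ into *chords* $v=(i_v,j_v)$ with $i_v<j_v$. Put $\gamma_v=e_{i_v}-e_{j_v}$ and $H=\sum_v\mathrm{ht}\,\gamma_v$. Fix an integer $L\ge H+10$, and give the chords distinct levels $c_v\in\{L,2L,\dots,\frac n2L\}$.

Two chords *cross* if they can be named $v,w$ with $i_v<i_w<j_v<j_w$. For such a pair, put
$$q_{vw}=q_{wv}=\frac{\zeta(c_v-c_w+1)}{\zeta(c_v-c_w)}.$$
We have $\zeta(u+1)-\zeta(u)=-2\kappa/(u^3-u)$ and $0<|\kappa|\le2$. It follows that
$$0<|q_{vw}-1|\le1/L. \tag{11}$$

**Lemma 5.9 (A partition function on chords).** *For any nonzero rational weights $a_v$, the number*
$$Z=\sum_{T}\ \prod_{v\in T}a_v\prod_{\substack{\{v,w\}\subseteq T\\ v,w\text{ cross}}}q_{vw}$$
*can be computed exactly in polynomial time with the oracle. The sum is over all sets $T$ of chords, and the $a_v$ and $L$ are given in binary.*

*Proof.* Set $\mu_{i_v}=c_v+1+\varepsilon_v$ and $\mu_{j_v}=c_v$. Let $\mu^0$ be the point where all $\varepsilon_v=0$. The only factors of $D_H$ that vanish at $\mu^0$ are the $\varepsilon_v$. So for $\mathrm{ht}\,\gamma\le H$, the function $\Psi_\gamma$ is a Laurent series in the $\varepsilon_v$ in which every exponent is at least $-1$.

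Fix $T$ and put $\gamma_T=\sum_{v\in T}\gamma_v$. Take the residues in $\varepsilon_v$, for $v\in T$, in decreasing order of $i_v$. The $\gamma_v$ are orthogonal, so Lemma 5.8 applies at each step. The result is a multiple of $\Psi_{\gamma-\gamma_T}(\mu-\gamma_T)$, and so it vanishes unless $\gamma-\gamma_T\in Q_+$.

We compute the multiple at $\mu^0$. If no coordinates had been swapped earlier, the step for $v$ would contribute
$$b_v=\kappa\prod_{i_v<l<j_v}\zeta(c_v+1-\mu^0_l),$$
which is nonzero. An earlier chord $w$ that is nested inside $v$, or lies to its right, does not change this product. An earlier chord $w$ that crosses $v$ has changed coordinate $i_w$ from $c_w+1$ to $c_w$, which multiplies the product by $q_{vw}$. The multiple is therefore $\prod_{v\in T}b_v$ times the product of $q_{vw}$ over crossing pairs in $T$.

Choose $z_l=g_l/g_{l+1}$, where $g_{i_v}=a_v/b_v$ and $g_{j_v}=1$. Then $z^{\gamma_v}=a_v/b_v$. Substitute $\varepsilon_v=\varepsilon^{\mathrm{ht}\,\gamma_v}$, and consider
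$$F(\varepsilon)=\sum_{h=0}^H\varepsilon^hS_h(\mu(\varepsilon);z).$$
Take a Laurent monomial of $\Psi_\gamma$, and let $T$ be the set of chords whose variables have exponent $-1$. We showed that $\gamma-\gamma_T\in Q_+$. The monomial therefore contributes to $F$ at order at least $\mathrm{ht}(\gamma-\gamma_T)\ge0$. The order is $0$ exactly when $\gamma=\gamma_T$ and the monomial has no positive exponents. Hence $F(0)=Z$.

The product $D_H(\mu(\varepsilon))F(\varepsilon)$ is a polynomial in $\varepsilon$ of degree $\mathrm{poly}(n)$. We find it exactly by Lemma 5.7 and interpolation. The polynomial $D_H(\mu(\varepsilon))$ is known and nonzero. Comparing coefficients at its lowest order gives $F(0)$. ∎

### 5.6 Completing the proof of Theorem 2.1

Counting the perfect matchings of a bipartite graph is #P-hard [23]. Take such a graph, with $m$ vertices on each side and edge set $\mathcal F$. We use the space of rank $n=4m+2|\mathcal F|$.

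Divide $\{1,\dots,n\}$ into consecutive blocks, one for each vertex $v$, of size $2+\deg v$. The first and last points of the block form the chord of $v$. The inner points are assigned to the edges at $v$. Each edge receives two points, and these form its chord. Two vertex chords never cross, and the chord of $v$ crosses exactly the chords of the edges at $v$.

Take $L=10\,m^2\,m!+H+10$. For a parameter $s\ne0$, choose the weights
$$a_v=-1\ \text{ for each vertex }v,\qquad a_e=\frac{s}{(1-q_{ve})(1-q_{we})}\ \text{ for each edge }e=\{v,w\}.$$
They are well defined by (11). Summing over the vertex chords first gives
$$Z=\sum_{T\subseteq\mathcal F}\ \prod_{e\in T}a_e\prod_{\substack{\{e,f\}\subseteq T\\ e,f\text{ cross}}}q_{ef}\ \prod_{v}\Big(1-\prod_{e\in T,\ e\ni v}q_{ve}\Big).$$
This is a polynomial in $s$. Lemma 5.9 and interpolation give its coefficient of $s^m$.

The last product vanishes unless $T$ covers all $2m$ vertices. A cover with $m$ edges is a perfect matching, and for a perfect matching that product cancels the denominators of the $a_e$. The coefficient of $s^m$ is therefore
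$$\sum_{\text{perfect matchings }T}\ \prod_{\substack{\{e,f\}\subseteq T\\ e,f\text{ cross}}}q_{ef}.$$
By (11), each term is within $2m^2/L$ of $1$. There are at most $m!$ terms, so the sum is within $\frac15$ of the number of perfect matchings. Rounding gives that number. ∎

*Proof of Corollary 2.4.* By Lemma 5.1(a), an oracle for $u_r$ near $0$ gives the Taylor coefficients of $s\mapsto u_r(sx)$. The proof above used the heat kernel only to obtain these coefficients. ∎

## 6 Conclusion and future work

The Dyson index decides whether the denoising target of Brownian motion can be computed to high accuracy in polynomial time. It can be on the classical groups and on complex Grassmannians. On the families with $\beta=1,4$ it cannot, unless $\mathrm{FP}=\#\mathrm P$. On those spaces, a training step with polylogarithmic dependence on $1/\delta$ has to avoid evaluating this target at arbitrary points. It might use a different forward process, as in [19], or a random target with the correct conditional mean.

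Two questions remain open. The first is whether the kernel can be approximated to relative error $\delta$ in time $\mathrm{poly}(d,1/\delta)$ at all points when $\beta=1,4$. The permanent of a nonnegative matrix can be approximated in this sense [6]. The second is whether the exponential dependence on the rank is optimal under the exponential time hypothesis, since our reduction increases the size of the instance polynomially.

## Appendix A: Primer on harmonic analysis on symmetric spaces

We state the published results used in Section 5, in the normalization of Section 2.1. Let $\rho=\frac14\sum_{\alpha\in\Sigma}m_\alpha\alpha$. Let $\mathcal W$ be the Weyl group, which has order at most $2^nn!$. Let $\varphi_\mu$, for $\mu\in\mathbb C^n$, be the spherical functions of the noncompact space, with $\varphi_\mu(0)=1$. The form $\langle\cdot,\cdot\rangle$ is complex bilinear, and $m_\alpha=0$ when $\alpha$ is not a root.

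**(A1) Spectral formula** [13, Chapters IV and V]. On the noncompact space,
$$p_t(x)=\mathrm{const}\int_{i\mathbb R^n}e^{-tE}\varphi_\mu(x)\,\frac{|d\mu|}{\mathbf c(\mu)\mathbf c(-\mu)},\qquad E=|\mu|^2+|\rho|^2,$$
and the measure is positive. On the compact dual, $p_t(x)$ is a sum, with positive coefficients, of terms $e^{-tE}\varphi_\mu(ix)$ with $\mu$ real and $E=|\mu|^2-|\rho|^2\ge0$.

**(A2) Holomorphic extension** [22, Theorem 3.15 and Proposition 6.1], [16]. Each $\varphi_\mu$ is holomorphic on the complex ball $|x|<1$, and satisfies $|\varphi_\mu(x)|\le|\mathcal W|^{1/2}e^{2(|\mu|+|\rho|)}$ there.

**(A3) Harish-Chandra's expansion** [13, Chapter IV], [12, Part I]. For $x\in\mathcal C$ and generic $\mu$,
$$\prod_{\alpha\in\Sigma}\big(2\sinh\tfrac{\alpha(x)}2\big)^{m_\alpha/2}\,\varphi_\mu(x)=\sum_{w\in\mathcal W}\mathbf c(w\mu)\,e^{\langle w\mu,x\rangle}\sum_{\gamma\in Q_+}\Psi_\gamma(w\mu)\,z(x)^\gamma,$$
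where $\Psi_\gamma$ is defined by (5). The product on the left equals $\varpi(x)J(x)^{1/2}$. With $v_\alpha=2\alpha(v)/|\alpha|^2$, the Gindikin–Karpelevich formula reads
$$\mathbf c(v)=\mathrm{const}\prod_{\alpha\in\Sigma}\frac{\Gamma(v_\alpha+m_{\alpha/2}/4)}{\Gamma(v_\alpha+m_{\alpha/2}/4+m_\alpha/2)} .$$
On the set $\mathrm{Re}\,v\in\overline{\mathcal C}$, the function $\mathbf c(v)^{-1}$ is holomorphic and has polynomial growth. For fixed $x\in\mathcal C$, the series $\sum_\gamma\Psi_\gamma(-v)z(x)^\gamma$ converges absolutely and uniformly on this set, and is bounded there.

**(A4) Poles of the series** [12, Part I, Section 4.2]. The rational function $\Psi_\gamma$ has at most simple poles. They lie only on the hyperplanes $\alpha(\mu)=m|\alpha|^2/2$, where $\alpha\in\Sigma$ and $m$ is an integer with $1\le m\le\mathrm{ht}\,\gamma$. All other singularities suggested by (5) are removable.

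**(A5) Off-diagonal small-time expansion** [4]. On the noncompact space, for each fixed $x$ and as $t\to0$,
$$(4\pi t)^{d/2}e^{|x|^2/4t}J(x)^{1/2}p_t(x)\sim\sum_{r\ge0}u_r(x)\,t^r,$$
where the $u_r$ solve the transport equations (2).
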